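\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{What Information Can Do in a Matching Market:\\
Cutoffs, Welfare, and an Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper characterizes how welfare can depend on signal precision in the finite matching model of Ho (2025), where programs randomize their last offers independently and fill their seats in expectation. Each of $d$ students has a precision, the probability that she learns her preferences instead of seeing only a baseline signal. At the student-optimal cutoff, welfare is a bounded semialgebraic function of the precisions. It is also calm from above: starting from any fixed profile, gains are at most proportional to the change in precision. I show that there is no other restriction. Any $d$ functions with these properties are exactly the welfare functions of the $d$ students in some market with additional students. Probabilities of admission are equally unrestricted, even when priorities differ only in the order of the last two students.
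\end{abstract}

\newpage

\section{Introduction}

In many admissions markets, students find out what they want only after offers have been made. Programs anticipate this when they decide how many offers to send. A better visit day therefore changes both how well a student chooses and what she can choose from.

Ho (2025) provides a model of this interaction. Programs may admit their last student with a probability less than one, and cutoffs equate expected demand with capacity. A student-optimal clearing cutoff always exists, but an example shows that better information can leave every student weakly worse off. Ho leaves open how cutoffs and welfare depend on the information structure in general, and what happens when students choose their own information. One might hope for a weaker substitute for Blackwell's theorem. Perhaps a little information can do only a little harm, or welfare can change direction only a few times, or the game of choosing information always has an equilibrium.

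This paper determines exactly which general statements of this kind are true when information is measured by precision. I single out $d$ students, called learners. Learner $k$ discovers the state with probability $\theta_k$ and otherwise sees a baseline signal, so her information increases with $\theta_k$ in the Blackwell order. Let $W_k(\theta)$ be her expected utility at the student-optimal cutoff. The question is which functions $(W_1,\dots,W_d)$ on $[0,1]^d$ can arise in a finite market.

The first result is a restriction. For every profile $\theta^0$ there is a constant $C$ such that
\[
W_k(\theta)\le W_k(\theta^0)+C\|\theta-\theta^0\|\qquad\text{for all }\theta .
\]
Cutoffs obey the same inequality. As a learner's precision rises from zero, her welfare cannot jump up, and it cannot even rise like $\sqrt{\theta_k}$. Welfare is also bounded and semialgebraic, that is, its graph is described by finitely many polynomial equations and inequalities.

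The main result is the converse. Any $d$ bounded semialgebraic functions that satisfy this inequality are the welfare functions of the learners in some finite market. The market contains additional students, whose welfare is not prescribed and whose number depends on the functions. Equality holds at every precision profile, including points of discontinuity. The effects are also large: if the functions take values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, all utilities can be kept in $[0,1]$. A parallel result holds for probabilities of admission, and it requires only that programs disagree about the order of their two lowest-ranked students.

All three hopes above therefore fail. An arbitrarily small amount of information can take every learner from almost the highest utility to almost the lowest. Welfare can follow any polynomial. When learners choose their precisions, any finite game can result, and there may be no equilibrium even in mixed strategies.

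The construction makes the market compute the target function out of rejected applications. The obstacle is that applications are conserved. One more unit of demand displaces at most one unit, so the market cannot amplify an intermediate result and pass it on. I show that the quantities it can pass on still have enough algebraic structure for every semialgebraic function to be, piece by piece, a ratio of two of them. All the divisions are then carried out at the end by one cycle of rejections. The inequality above is what allows that cycle to select the right piece.

\subsection{Related Literature}

The closest work is Ho (2025), whose model and welfare criterion I use. Its cutoff approach comes from Azevedo and Leshno (2016), who also study the continuity of stable matchings in the primitives. The harm that cycles of rejections do under complete information is familiar from Ergin (2002) and Kesten (2010). That information can lower welfare in markets goes back to Hirshleifer (1971). In matching, Dasgupta (2022) shows that revealing ordinal preferences is rarely optimal under standard mechanisms. Naghizadeh and Wang (2026) study the disclosure of lottery numbers and show that three disclosure policies can be ranked in all six ways. These papers do not characterize the functions that can arise.

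A second strand asks which restrictions a theory imposes, as the Sonnenschein--Mantel--Debreu theorem does for excess demand (Debreu, 1974). For the value of information, Gilboa and Lehrer (1991) treat decision problems, while Lehrer and Rosenberg (2006) and De Meyer, Lehrer, and Rosenberg (2010) treat zero-sum games. In those settings a player never loses from her own information. Algebraic characterizations are known for sets of equilibria and equilibrium payoffs (Datta, 2003; Levy, 2016; Vigeral and Viossat, 2016) and for values of Markov decision processes (Lehrer, Solan, and Solan, 2016). The inequality above is a one-sided relative of the upper Lipschitz property of Robinson (1981).

Within matching theory, Blair (1984) and En and Faenza (2025) characterize the lattices of stable matchings. Mayr and Subramanian (1992) connect stable matching to circuits with restricted fan-out, a discrete counterpart of the conservation constraint that I face. To my knowledge, the possible comparative statics of cutoffs and welfare have not been characterized before.

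Section 2 sets up the model. Section 3 defines the two properties used in the characterization and works through an example. Section 4 states the main results, Section 5 draws their consequences for welfare and for the choice of information, and Section 6 concludes. The appendices contain the proofs of the propositions.

\section{Model}

There are students $s_1,\dots,s_t$ and a finite set $P$ of programs. Program $p$ has a positive integer capacity $M_p$ and a strict priority, under which $s_k$ has rank $\operatorname{rk}_p(k)\in\{1,\dots,t\}$, with $1$ the best. A state $\omega$ is drawn from a finite set according to a common prior. Student $s_k$ obtains utility $u_k(p,\omega)$ from program $p$. Being unmatched, written $\emptyset$, is no better than any program in any state. I write $a^+=\max\{a,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

\subsection{Signals and Precision}

Every student has a baseline signal with finitely many realizations. Fix $d\ge1$, call $s_1,\dots,s_d$ the \textbf{learners}, and let $X=[0,1]^d$. At the precision profile $\theta\in X$, learner $s_k$ is told the state with probability $\theta_k$. Otherwise she observes her baseline signal, and she knows which case occurred. The remaining students always observe their baseline signals. If $\theta\ge\theta'$, every student is weakly better informed at $\theta$ than at $\theta'$ in the Blackwell order.

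Each student accepts the offer with the highest posterior expected utility. As in Ho (2025), no two programs are tied under any posterior that arises, or under the prior. Let $\mu_k(\succ;\theta)$ be the probability that the posterior of $s_k$ ranks the programs in the order $\succ$. It is affine in $\theta$. A \textbf{market} consists of all the data above except $\theta$.

\subsection{Cutoffs and Market Clearing}

Under an ex-ante cutoff $b\in[0,t]^P$, program $p$ makes an offer to $s_k$ with probability
\[
x_{kp}(b)=\min\bigl\{1,\,(b_p-\operatorname{rk}_p(k)+1)^+\bigr\}.
\]
Programs randomize independently of each other, of the state, and of the signals.\footnote{This is the model in the main text of Ho (2025). The appendix of that paper uses one common draw for all of a student's offers. The two formulations differ when a student holds probabilistic offers from several programs, and my results concern independent draws.} Expected demand is therefore
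\begin{equation}\label{eq:demand}
D_p(b,\theta)=\sum_{k}\sum_{\succ}\mu_k(\succ;\theta)\,x_{kp}(b)\prod_{q\succ p}\bigl(1-x_{kq}(b)\bigr).
\end{equation}
It is nondecreasing in $b_p$ and nonincreasing in the other cutoffs. A cutoff \textbf{respects capacities} if $D_p(b,\theta)\le M_p$ for all $p$. It \textbf{clears the market} if, in addition, equality holds whenever $b_p<t$.

The cutoffs that respect capacities form a compact set that contains $0$ and is closed under coordinatewise maxima. This set has a greatest element $b^*(\theta)$. It clears the market, since a program with spare capacity and $b^*_p<t$ could raise its cutoff slightly. Thus $b^*(\theta)$ is the greatest clearing cutoff, which Ho (2025) uses to compare information structures.

Let $U_k(b,\theta)$ be the expected utility of $s_k$. It is nondecreasing in $b$, because she chooses optimally among her offers. Her \textbf{welfare function} is
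\[
W_k(\theta)=U_k\bigl(b^*(\theta),\theta\bigr).
\]

\section{Matching with Variable Precision}

\subsection{Two Properties}

\begin{definition}
A set is \textbf{semialgebraic} if it is a finite union of sets defined by finitely many real polynomial equations and strict inequalities. A function is semialgebraic if its graph is.
\end{definition}

\begin{definition}
A function $F:X\to\R$ is \textbf{calm from above} if for every $\theta^0\in X$ there is $C\ge0$ such that $F(\theta)\le F(\theta^0)+C\|\theta-\theta^0\|$ for all $\theta\in X$.
\end{definition}

The constant may depend on $\theta^0$, so $F$ need not be continuous. Polynomials, continuous piecewise linear functions, the function $-\sqrt{\theta_1}$, and indicators of closed semialgebraic sets all have both properties. So do their sums and positive multiples. The function $\sqrt{\theta_1}$ and the indicator of $\{\theta_1>0\}$ are not calm from above.

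\subsection{An Example}\label{sec:example}

There are three students and three programs $y,z,o$, with capacities $1,1,3$. Program $y$ orders the students $s_2,s_1,s_3$, and program $z$ orders them $s_3,s_1,s_2$. Program $o$ admits everyone. The learners $s_1$ and $s_2$ each have two equally likely rankings. Their baseline signals are uninformative, and their expected utilities under the prior follow the first ranking.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & First ranking & Second ranking\\ \hline
$s_1$ & $o\succ y\succ z$ & $y\succ o\succ z$\\ \hline
$s_2$ & $z\succ y\succ o$ & $z\succ o\succ y$\\ \hline
$s_3$ & \multicolumn{2}{c|}{$y\succ z\succ o$}\\ \hline
\end{tabular}
\caption{Rankings of the students}
\end{table}

Let $r_y$ be the probability that $y$ rejects $s_3$, and $r_z$ the probability that $z$ rejects $s_2$. When both cutoffs are at least $2$, the capacity constraints of $z$ and $y$ read
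\[
r_y+(1-r_z)\le1,\qquad (1-r_y)+\Bigl(1-\frac{\theta_2}{2}\Bigr)r_z+\frac{\theta_1}{2}\le1 .
\]
Together they imply $\theta_2r_y\ge\theta_1$. The least solution is $r_y=r_z=0$ if $\theta_1=0$, and $r_y=r_z=\theta_1/\theta_2$ if $0<\theta_1\le\theta_2$. If $\theta_1>\theta_2$, there is no solution. Setting $b_z<2$ does not help, because $r_z=1$ violates the second inequality, so $y$ must reject $s_3$ outright. Hence $s_3$ obtains her first choice with probability
\[
\begin{cases}
1 & \text{if }\theta_1=0,\\
1-\theta_1/\theta_2 & \text{if }0<\theta_1\le\theta_2,\\
0 & \text{if }\theta_1>\theta_2 .
\end{cases}
\]
This function is discontinuous at the origin but calm from above. The cycle of rejections between $y$ and $z$ has divided one small quantity by another and produced an effect of order one. The general construction ends with a cycle of the same kind.

\section{Main Result}

I first state the restrictions that every market satisfies. I then show that they are the only ones, for welfare and for probabilities of admission.

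\subsection{Characterization}

\begin{proposition}\label{prop:calm}
In every market, each cutoff $b^*_p$ and each welfare function $W_k$, $1\le k\le t$, is bounded, semialgebraic, and calm from above.
\end{proposition}

Suppose a group of programs could raise their cutoffs without creating excess demand to first order. Under independent lotteries, the group's total demand would then stay exactly constant over a range of higher cutoffs. A fixed-point argument finds a higher clearing cutoff in that range, which is impossible at $b^*$. So a small rise in cutoffs must be paid for by a proportional change in demand, and hence in precision. No such argument applies to a fall in cutoffs.

\begin{proposition}\label{prop:welfare}
Let $0<\varepsilon<1/2$, and let $F_1,\dots,F_d:X\to[\varepsilon,1-\varepsilon]$ be semialgebraic and calm from above. There is a market in which
\[
W_k(\theta)=F_k(\theta)\qquad\text{for all }\theta\in X\text{ and }1\le k\le d .
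\]
In this market, all utilities lie in $[0,1]$, preferences are independent across students, and students other than the learners are fully informed. One program has room for everyone, and every other program has one seat.
\end{proposition}

A positive affine transformation of a student's utilities transforms her welfare in the same way and leaves her choices unchanged. The two propositions therefore give the following characterization.

\begin{cor}\label{cor:iff}
Functions $F_1,\dots,F_d:X\to\R$ are the welfare functions of the learners in some market if and only if each is bounded, semialgebraic, and calm from above.
\end{cor}

Ho (2025) turns to a common priority in search of positive results. The next proposition shows that the smallest departure from a common priority already allows probabilities of admission to do anything that Proposition~\ref{prop:calm} permits.

\begin{proposition}\label{prop:cutoff}
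Let $G_1,\dots,G_m:X\to[0,1]$ be semialgebraic and calm from above. There is a market that contains programs $p_1,\dots,p_m$ with
\[
b^*_{p_j}(\theta)=t-1+G_j(\theta)\qquad\text{for all }\theta\in X\text{ and }1\le j\le m,
\]
and in which all priorities agree except for the order of the last two students.
\end{proposition}

Here $G_j(\theta)$ is the probability that $p_j$ admits its lowest-ranked student.

\subsection{Discussion}

Propositions~\ref{prop:welfare} and~\ref{prop:cutoff} come from one construction, which has three steps.

The first step studies the probability that a student is rejected by a list of programs and moves on to the next one. I call such a function of $\theta$ a flow. Flows can be added and truncated. Because lotteries are independent, a student is rejected by $j$ symmetric programs with probability $\xi^j$, where $\xi$ is the rejection probability at each. Market clearing then solves equations of the form $\sum_j a_j\xi^j=x$ with $a_j\ge0$. The solution $\xi$ cannot in general be passed on to other programs, but each term $a_j\xi^j$ can.

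The second step shows that these equations are enough. An ordered field that contains $\R$ and in which they can all be solved is real closed, so it also contains the real roots of arbitrary polynomials. By a compactness argument, every semialgebraic function is piecewise a ratio of functions that the market can produce.

The third step joins the pieces. Let $f$ be the desired rejection probability. Calmness allows each piece to be extended to a ratio $A_j/B_j$ that nowhere exceeds $f$. A cycle like the one in Section~\ref{sec:example} then raises a rejection probability $r$ until $B_jr\ge A_j$ for every $j$. It stops at $r=f$. The cycle can carry almost all of a learner's probability mass, however small the flows that drive it. This is why utilities can stay in $[0,1]$.

\section{Information and Student Welfare}

By Corollary~\ref{cor:iff}, a statement about the learners' welfare functions holds in all markets exactly when it follows from boundedness, semialgebraicity, and calmness from above. This section applies that test.

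\subsection{How Much Information Can Hurt}

\begin{cor}\label{cor:hurt}
Let $0<\varepsilon<1/2$ and $Z\subseteq X$. There is a market with utilities in $[0,1]$ in which every learner has welfare $1-\varepsilon$ on $Z$ and $\varepsilon$ outside $Z$ if and only if $Z$ is closed and semialgebraic.
\end{cor}

This follows from Propositions~\ref{prop:calm} and~\ref{prop:welfare}, because the indicator of $Z$ is calm from above exactly when $Z$ is closed. With $Z=\{0\}$, any positive precision for any one learner lowers the welfare of every learner from $1-\varepsilon$ to $\varepsilon$. The opposite pattern, in which any positive precision raises welfare from $\varepsilon$ to $1-\varepsilon$, occurs in no market.

The asymmetry is present for continuous welfare functions as well. With one learner and any integer $N\ge2$, the function $1-\theta_1^{1/N}$ is a welfare function, while $\theta_1^{1/N}$ is not.

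One positive conclusion survives. A function that is calm from above is upper semicontinuous, so $\sum_{k=1}^tW_k$ attains its maximum on $X$. Every market therefore has a precision profile that no other precision profile Pareto dominates.

\subsection{Strategic Choice of Precision}

Suppose that the learners choose their precisions simultaneously and at no cost. Programs observe the chosen profile $\theta$ and set the cutoff $b^*(\theta)$. I call this the \textbf{precision game}. It is a version of the extension proposed by Ho (2025), with each learner restricted to her own chain of signals. Corollary~\ref{cor:iff} describes all precision games.

\begin{cor}\label{cor:game}
\begin{enumerate}
\item[(a)] For every finite $d$-player game, there are a market and finite sets $T_k\subset[0,1]$ such that the precision game restricted to $T_1\times\dots\times T_d$ is the given game, and every precision outside $T_k$ is strictly dominated for learner $k$.
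\item[(b)] There is a market with two learners whose precision game has no Nash equilibrium, in pure or mixed strategies.
\end{enumerate}
\end{cor}

For (a), identify the strategies of player $k$ with a finite set $T_k\subset[0,1]$, and interpolate her payoffs by a polynomial $g_k$. Put $F_k(\theta)=g_k(\theta)-L\operatorname{dist}(\theta_k,T_k)$, where $L$ exceeds the Lipschitz constant of $g_k$ on $X$. This function is Lipschitz and semialgebraic, so Corollary~\ref{cor:iff} applies. A precision outside $T_k$ is strictly dominated by a nearest point of $T_k$.

For (b), apply Corollary~\ref{cor:iff} to
\[
F_1(\theta)=-\bigl(\theta_1-\theta_2/2\bigr)^2+2\cdot\mathbf{1}_{\{\theta=(1,0)\}},\qquad F_2(\theta)=-(\theta_2-\theta_1)^2 .
\]
Against any mixed strategy of learner $1$, the unique best reply of learner $2$ is its mean $a$. The unique best reply of learner $1$ to $a$ is $a/2$ if $a>0$, and $1$ if $a=0$. In neither case is it equal to $a$, so there is no equilibrium.

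\section{Concluding Remark}

With independent probabilistic offers and student-optimal clearing, the only general laws linking precision to the learners' welfare are boundedness, semialgebraicity, and calmness from above. A stronger conclusion requires restrictions on preferences, priorities, or the size of the market. Independent preferences are not enough. For probabilities of admission, neither are priorities that agree on all but the last two students.

Several questions remain. The proof gives no bound on the size of the market needed for a given function. It does not cover exactly common priorities or correlated offer lotteries. It would also be useful to know whether equilibrium can fail to exist when learners may choose arbitrary signals.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Alesina, A., and Galuzzi, M. (1998). A new proof of Vincent's theorem. \emph{L'Enseignement Math\'ematique}, 44.
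\item Azevedo, E. M., and Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124.
\item Blair, C. (1984). Every finite distributive lattice is a set of stable matchings. \emph{Journal of Combinatorial Theory, Series A}, 37.
\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Dasgupta, S. (2022). Information design in matching markets. Working paper.
\item Datta, R. S. (2003). Universality of Nash equilibria. \emph{Mathematics of Operations Research}, 28.
\item Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics}, 1.
\item De Meyer, B., Lehrer, E., and Rosenberg, D. (2010). Evaluating information in zero-sum games with incomplete information on both sides. \emph{Mathematics of Operations Research}, 35.
\item En, C., and Faenza, Y. (2025). All finite lattices are stable matching lattices. arXiv:2504.17916.
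\item Engler, A. J., and Prestel, A. (2005). \emph{Valued Fields}. Springer.
\item Ergin, H. I. (2002). Efficient resource allocation on the basis of priorities. \emph{Econometrica}, 70.
\item Gilboa, I., and Lehrer, E. (1991). The value of information: An axiomatic approach. \emph{Journal of Mathematical Economics}, 20.
\item Hirshleifer, J. (1971). The private and social value of information and the reward to inventive activity. \emph{American Economic Review}, 61.
\item Ho, Y.-T. (2025). Matching under preference uncertainty: Random allocation, informativeness, and welfare. arXiv:2511.09988.
\item Kesten, O. (2010). School choice with consent. \emph{Quarterly Journal of Economics}, 125.
\item Lehrer, E., and Rosenberg, D. (2006). What restrictions do Bayesian games impose on the value of information? \emph{Journal of Mathematical Economics}, 42.
\item Lehrer, E., Solan, E., and Solan, O. N. (2016). The value functions of Markov decision processes. \emph{Operations Research Letters}, 44.
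\item Levy, Y. J. (2016). Projections and functions of Nash equilibria. \emph{International Journal of Game Theory}, 45.
\item Mayr, E. W., and Subramanian, A. (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences}, 44.
\item McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40.
\item Naghizadeh, P., and Wang, J. (2026). The double-edged sword of information: Revealed versus hidden lotteries in school choice. arXiv:2609.34074.
\item Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. \emph{Mathematical Programming Study}, 14.
\item Vigeral, G., and Viossat, Y. (2016). Semi-algebraic sets and equilibria of binary games. \emph{Operations Research Letters}, 44.
\end{list}

\appendix

\section{Networks}

This appendix introduces a shorthand for the markets that I construct. Fix a finite set $H$ of at least two \textbf{helpers}. Learners and helpers are the \textbf{active} students. The symbol $o$ denotes a program with room for everyone.

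\begin{definition}
A \textbf{network} consists of a finite set $V$ of nodes and a finite list of routes. Each node $v$ has an active student as its \emph{owner} and a capacity $c_v>0$. Each route, written $(v_1,\dots,v_m;e)$, has
\begin{itemize}
\item an active student as its \emph{carrier};
\item a possibly empty sequence of distinct \emph{stops} $v_1,\dots,v_m$, which are nodes owned by the carrier;
\item an \emph{end} $e$, which is either $o$ or a node not owned by the carrier;
\item a \emph{weight}, which is a positive constant or, if the carrier is the learner $s_k$, may be $\gamma\theta_k$ or $\gamma(2-\theta_k)$ for some $\gamma>0$.
\end{itemize}
\end{definition}

A node stands for a program and its owner for the student whom it ranks last. A route stands for the top of a ranking, and its weight for the probability of that ranking.

Fix $\theta$ and a vector $r\in[0,1]^V$ of rejection probabilities. A route of weight $w$ places the load $wr_{v_1}\cdots r_{v_{j-1}}(1-r_{v_j})$ on its stop $v_j$. It places its \textbf{exit mass} $wr_{v_1}\cdots r_{v_m}$ on its end. The total load $L_v(r)$ on a node $v$ is nondecreasing in every coordinate other than $r_v$.

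Call $r$ \textbf{admissible} if every node has $L_v(r)\le c_v$ or $r_v=1$. The admissible vectors form a compact set that contains $(1,\dots,1)$ and is closed under coordinatewise minima. Let $r^*=r^*(\theta)$ be its least element. I use three properties of $r^*$.

\paragraph{Comparison.} If $r$ is admissible and $L_v(r)\le c_v$, then $L_v(r^*)\le c_v$. This is immediate if $r^*_v<1$. Otherwise $r^*_v=r_v=1$, and $r^*\le r$ gives $L_v(r^*)\le L_v(r)$.

\paragraph{Scaling.} Multiplying all weights and capacities by one positive constant leaves $r^*$ unchanged.

\paragraph{Extension.} Take a disjoint union of networks. Add new nodes and new routes that involve no old node. Prolong some routes that ended at $o$ by new stops, a new end, or both, using only new nodes. Then $r^*$ is unchanged on the old nodes. Indeed, the loads on old nodes are the same functions as before. So an admissible vector restricts to an admissible vector, and an old admissible vector stays admissible when it is extended by ones.

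\medskip

Suppose that $c_v<1$ for all $v$. A market \textbf{implements} the network if it has the following form.
\begin{itemize}
\item The programs are the nodes, each with capacity $1$, and $o$, with capacity $t$.
\item The students are the active students and one \emph{filler} for each node.
\item Program $o$ uses some master order of the students. Node $v$ uses the master order with its owner moved to the last place.
\item The filler of $v$ ranks $v$ first and $o$ second with probability $1-c_v$. Otherwise she ranks $o$ first.
\item For each route $(v_1,\dots,v_m;e)$, with probability equal to its weight, the carrier's ranking begins with $v_1,\dots,v_m,e$, followed by $o$ if $e\ne o$. These events are disjoint for each carrier. With the remaining probability she ranks $o$ first.
\end{itemize}

\begin{lemma}\label{lem:implement}
In a market that implements a network, $b^*_o=t$, and $b^*_v=t-r^*_v$ at every node with $L_v(r^*)\le c_v$.
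\end{lemma}

\begin{proof}
Raising $b_o$ to $t$ violates no capacity, so $b_o^*=t$. For a cutoff $b$ with $b_o=t$, let $r_v(b)=\min\{1,t-b_v\}$, the probability that $v$ rejects its owner. If $b_v\ge t-1$, all other students have a sure offer from $v$, and
\[
D_v(b,\theta)=1-c_v+L_v(r(b)).
\]
Hence $r(b^*)$ is admissible, and $r(b^*)\ge r^*$.

Conversely, put $b_o=t$. Put $b_v=t-r^*_v$ if $L_v(r^*)\le c_v$, and $b_v=0$ otherwise. In the second case $r_v^*=1$, so $r(b)=r^*$. The cutoff $b$ respects capacities, and therefore $b\le b^*$ and $r(b^*)=r^*$. At a node with $L_v(r^*)\le c_v$ we have $b_v^*\ge b_v\ge t-1$, which gives $t-b^*_v=r^*_v$.
\end{proof}

\section{Omitted Proofs}

I use the following standard facts (Bochnak, Coste, and Roy, 1998, Chapter 2).
\begin{enumerate}
\item[(S1)] A set or function defined from semialgebraic ones by a first-order formula is semialgebraic. This is the Tarski--Seidenberg theorem.
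\item[(S2)] A semialgebraic set of dimension $e$ is a finite union of graphs of semialgebraic maps, each defined on a subset of a coordinate subspace of dimension at most $e$. Semialgebraic maps do not increase dimension.
\item[(S3)] A semialgebraic subset of $\R^e$ is the union of a semialgebraic set of dimension less than $e$ and finitely many sets defined by strict polynomial inequalities.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:calm}}

The functions $D_p$ and $U_k$ are continuous, and they are polynomial in $(b,\theta)$ on each of finitely many boxes. They are therefore bounded, Lipschitz, and semialgebraic. By (S1), $b^*$ and $W_k$ are semialgebraic. It remains to prove calmness.

Fix $\theta^0$, and put $b=b^*(\theta^0)$ and $P_0=\{p:b_p<t\}$. Define $v(\theta)=(b^*(\theta)-b)^+$ coordinatewise, a vector supported on $P_0$. I show that
\begin{equation}\label{eq:calm}
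\|v(\theta)\|\le C\|\theta-\theta^0\|
\end{equation}
for some $C$ and all $\theta$. This is trivial if $P_0$ is empty, so assume it is not.

Choose $\eta>0$ such that no interval $(b_p,b_p+\eta)$ with $p\in P_0$ contains an integer. For $v\in[0,\eta]^{P_0}$, each $x_{kp}(b+v)$ is affine in $v_p$. The excess demands
\[
E_p(v)=D_p(b+v,\theta^0)-M_p,\qquad p\in P_0,
\]
are thus polynomials on this box, and $E(0)=0$ by market clearing. Let $E'(0)$ be their Jacobian at $0$.

\paragraph{Step 1: for every nonzero $\bar v\ge0$, some coordinate of $E'(0)\bar v$ is positive.}
Suppose instead that $E'(0)\bar v\le0$, and let $Q$ be the support of $\bar v$. Consider $\Phi(v)=\sum_{p\in Q}E_p(v)$ on $[0,\eta]^Q$, with the other coordinates set to zero.

Up to a constant, $-\Phi$ is the expected number of students who are unmatched or attend a program outside $Q$. Formula \eqref{eq:demand} also counts the unmatched, if $\emptyset$ is ranked last and $x_{k\emptyset}=1$. That expected number is therefore a sum of terms, each a nonnegative constant times a product of nonnegative, nonincreasing affine functions of distinct variables $v_q$. It follows that every partial derivative $\partial_q\Phi$ is nonnegative on the box and nonincreasing in every variable. Now
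\[
\sum_{q\in Q}\bar v_q\,\partial_q\Phi(0)=\sum_{p\in Q}\bigl(E'(0)\bar v\bigr)_p\le0 .
\]
So all the partial derivatives vanish at $0$, and hence on the whole box. Thus $\Phi\equiv0$.

Let $\Delta=\{v\in\R^Q_{\ge0}:\|v\|=\eta\}$. If $v\in\Delta$ and $v_p=0$, then $E_p(v)\le0$, because only other cutoffs have risen. As $\Phi(v)=0$, some $p$ with $v_p>0$ has $E_p(v)\ge0$. The Knaster--Kuratowski--Mazurkiewicz lemma states that closed sets $(K_p)_{p\in Q}$ in $\Delta$ have a common point if every $v\in\Delta$ lies in some $K_p$ with $v_p>0$. Applied to $K_p=\{E_p\ge0\}$, it gives $v\in\Delta$ with $E_p(v)\ge0$ for all $p\in Q$. Since $\Phi(v)=0$, all these numbers are zero. Demand for programs outside $Q$ has weakly fallen. So $b+v$ respects capacities at $\theta^0$, contrary to the maximality of $b$.

\paragraph{Step 2: the bound.}
By Step 1, compactness of $\{v\ge0:\|v\|=1\}$, and Taylor's formula, there is $c>0$ with
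\begin{equation}\label{eq:error}
\max_{p\in P_0}E_p(v)\ge c\|v\|\qquad\text{for all sufficiently small }v\in\R_{\ge0}^{P_0} .
\end{equation}
The cutoff $b+v(\theta)$ is the coordinatewise maximum of $b$ and $b^*(\theta)$. Hence, for every $p\in P$,
\[
D_p(b+v(\theta),\theta^0)\le\max\bigl\{D_p(b,\theta^0),\,D_p(b^*(\theta),\theta^0)\bigr\}\le M_p+L\|\theta-\theta^0\|,
\]
where $L$ is a Lipschitz constant of demand. As $\theta\to\theta^0$, every limit point of $b+v(\theta)$ is at least $b$ and respects capacities at $\theta^0$, so it equals $b$. Thus $v(\theta)\to0$, and \eqref{eq:error} gives $c\|v(\theta)\|\le L\|\theta-\theta^0\|$ near $\theta^0$. Since $v$ is bounded, \eqref{eq:calm} holds on all of $X$ for a suitable $C$.

This shows that cutoffs are calm from above. For welfare, monotonicity gives $W_k(\theta)\le U_k(b+v(\theta),\theta)$. The claim follows from \eqref{eq:calm} and the Lipschitz continuity of $U_k$. \qed

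\subsection{Flows}

An \textbf{input} is a route of a learner $s_k$ that has no stops, has weight $\gamma\theta_k$ or $\gamma(2-\theta_k)$, and ends at a node of capacity at least $2\gamma$ at which no other route ends. At such a node $L_v(r^*)\le c_v$, because the load is at most $2\gamma$ when $r_v=1$.

\begin{definition}
A \textbf{source} for $f:X\to\R_{\ge0}$ is a network with a distinguished set of routes, its \textbf{outlet}, such that
\begin{itemize}
\item every node is owned by a helper, and every route of a learner is an input;
\item the outlet routes are carried by one helper and end at $o$;
\item their total exit mass at $r^*(\theta)$ is $f(\theta)$ for every $\theta$.
\end{itemize}
A function that has a source is a \textbf{flow}.
\end{definition}

Flows are bounded, and they are semialgebraic by (S1). All the networks below are built from sources by extension, so each outlet delivers the same mass to the new nodes as it delivered to $o$.

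\begin{lemma}\label{lem:flows}
\begin{enumerate}
\item[(a)] If $f$ is a flow, $c\ge0$, and $C>0$, then $\min\{(f-c)^+,C\}$ is a flow.
\item[(b)] Every flow has a source whose outlet is carried by any prescribed helper.
\item[(c)] Nonnegative constants, $\theta_k$, and $2-\theta_k$ are flows. So are sums and positive multiples of flows.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let the outlet end at a new node $v$ of capacity $c+C$, owned by any other helper. Add the route $(v;o)$ of weight $C$ as the new outlet. The load on $v$ is $f+C(1-r_v)$, so the exit mass is $Cr_v^*=\min\{(f-c)^+,C\}$. Taking $c=0$ and $C\ge\sup f$ gives (b).

For (c), the empty outlet gives $0$, and a helper's route without stops gives a positive constant. For $\theta_k$ and $2-\theta_k$, use the construction in (a) with $c=0$ and $C=2$, replacing the old outlet by an input with $\gamma=1$. Sums come from (b) and disjoint unions. Multiples come from scaling.
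\end{proof}

Define
\[
\cR=\{f:X\to\R \;:\; C+f\text{ and }C-f\text{ are flows for some }C>0\}.
\]
By Lemma~\ref{lem:flows}(c), $\cR$ is a vector space that contains the constants and the coordinates $\theta_k$. If $f\in\cR$ with constant $C$, then $|f|\le C$, and Lemma~\ref{lem:flows}(a) shows that
\[
f^+=\min\{((C+f)-C)^+,C\}\qquad\text{and}\qquad C-f^+=\min\{C-f,C\}
\]
are flows. So every nonnegative member of $\cR$ is a flow. Moreover, $\cR$ is closed under positive parts, and hence under maxima, minima, and absolute values.

\begin{lemma}\label{lem:gate}
Let $a_1,\dots,a_m,x\in\cR$ be nonnegative, and let $n_1,\dots,n_m$ be positive integers. If $\xi:X\to[0,1]$ satisfies $\sum_ia_i\xi^{n_i}=x$, then $a_i\xi^{n_i}\in\cR$ for every $i$.
\end{lemma}

\begin{proof}
After multiplying $x$ and the $a_i$ by a positive constant, assume $\sum_ia_i\le1$. Let $N=\max_in_i$. Create $N$ nodes $g_\ell$ of capacity $1$, indexed by $\ell$ modulo $N$ and owned by one helper $h$.

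For each pair $(i,\ell)$, take a separate source for $a_i$ with outlet carried by $h$. Prolong the outlet through the stops $g_\ell,g_{\ell+1},\dots,g_{\ell+n_i-1}$, keeping the end $o$. For each $\ell$, take also a source for $1-\sum_ia_i+x$ with outlet carried by another helper, and let that outlet end at $g_\ell$.

Fix $\theta$ and keep the old nodes at $r^*$. If every new node has rejection probability $\xi$, the load on each of them is
\[
\sum_ia_i\sum_{j=0}^{n_i-1}\xi^j(1-\xi)+1-\sum_ia_i+x=1 .
\]
This vector is admissible. So $r^*_{g_\ell}\le\xi$, and $L_{g_\ell}(r^*)\le1$ by comparison.

Let $e_{i\ell}$ be the exit mass of the outlet $(i,\ell)$ at $r^*$. Then $e_{i\ell}\le a_i\xi^{n_i}$. This outlet places a total load of $a_i-e_{i\ell}$ on the new nodes. Adding the $N$ capacity constraints gives
\[
\sum_{i,\ell}e_{i\ell}\ge Nx=\sum_{i,\ell}a_i\xi^{n_i}.
\]
Hence $e_{i\ell}=a_i\xi^{n_i}$, and each $a_i\xi^{n_i}$ is a flow. Finally, for large $C$,
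\[
C-a_i\xi^{n_i}=(C-x)+\sum_{j\ne i}a_j\xi^{n_j}
\]
is a sum of flows.
\end{proof}

Let $a,x\in\cR$ take values in $[0,1]$. Lemma~\ref{lem:gate} with $a_1=a$, $a_2=1-a$, $n_1=n_2=1$, and $\xi=x$ gives $ax\in\cR$. By affine rescaling, $\cR$ is closed under all products. It is therefore a ring that contains every polynomial.

\subsection{Representation by Ratios}

The next lemma rests on the following criterion (Engler and Prestel, 2005, Theorems 4.1.3 and 4.3.7). Let $K$ be an ordered field with a convex valuation ring $O$. Then $K$ is real closed if the residue field is real closed, the value group is divisible, and $O$ is henselian. The last condition means that, for every polynomial over $O$, each simple root of its reduction lifts to a root in $O$. The substitution that I use to verify it is the one behind Vincent's method of isolating real roots (see Alesina and Galuzzi, 1998).

\begin{lemma}\label{lem:closed}
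Let $K\supseteq\R$ be an ordered field. Suppose that every polynomial $a_0+a_1T+\dots+a_NT^N$ over $K$ with $a_0<0<a_1$ and $a_2,\dots,a_N\ge0$ has a positive root in $K$. Then $K$ is real closed.
\end{lemma}

\begin{proof}
Let $O$ consist of the elements of $K$ that are bounded in absolute value by a real number. It is a convex valuation ring with residue field $\R$. If $O=K$, then $K=\R$ and we are done. Otherwise let $\nu$ be the valuation.

Let $x>0$ be infinitesimal and $N\ge2$. The polynomial $T^N+xT-x$ has a root $\tau>0$. Then $\tau^N=x(1-\tau)<x$, so $\tau$ is infinitesimal and $1-\tau$ is a unit of $O$. Hence $N\nu(\tau)=\nu(x)$, and the value group is divisible.

Let $Q\in O[T]$ have degree $N$, and let $\alpha\in\R$ be a simple root of its reduction $\bar Q$. Changing the sign of $Q$ if necessary, assume $\bar Q'(\alpha)>0$. Put $\delta=1/(2N)$. For real $\epsilon>0$, define
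\[
Q_\epsilon(T)=(1+T)^N\,Q\Bigl(\alpha+\epsilon\,\frac{T-\delta}{1+T}\Bigr)\in O[T].
\]
By Taylor's formula, as $\epsilon\to0$ the coefficients of $\bar Q_\epsilon/(\epsilon\bar Q'(\alpha))$ converge to those of $(T-\delta)(1+T)^{N-1}$. This polynomial has constant term $-\delta$. For $1\le j\le N$, its coefficient of $T^j$ is
\[
\binom{N-1}{j-1}\Bigl(1-\delta\,\frac{N-j}{j}\Bigr)>0 .
\]
Choose $\epsilon$ so small that the coefficients of $\bar Q_\epsilon$ have these strict signs and $\alpha$ is the only root of $\bar Q$ in $[\alpha-\epsilon,\alpha+\epsilon]$. The coefficients of $Q_\epsilon$ have the same signs, so $Q_\epsilon$ has a root $\tau>0$ in $K$. Then $\alpha+\epsilon(\tau-\delta)/(1+\tau)$ is a root of $Q$ within $\epsilon$ of $\alpha$. It lies in $O$, and its residue must be $\alpha$. So $O$ is henselian.
\end{proof}

For $J\subseteq\{1,\dots,d\}$, let $\cR_J$ be the ring of members of $\cR$ that depend only on $\theta_J=(\theta_k)_{k\in J}$. I view them also as functions on $Y_J=[0,1]^J$, which is a single point if $J$ is empty.

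\begin{lemma}\label{lem:ratio}
Let $g:Y_J\to\R$ be semialgebraic. There are finitely many pairs $(A,B)$ of members of $\cR_J$ such that the sets $\{B>0,\ A=gB\}$ cover $Y_J$.
\end{lemma}

\begin{proof}
Suppose not. Then the complements of the sets $\{B>0,\ A=gB\}$, over all $A,B\in\cR_J$, have the finite intersection property. So they all belong to some ultrafilter $\cU$ on $Y_J$. The real functions on $Y_J$, identified when they agree on a set in $\cU$, form an ordered field that contains $\R$. Write $[f]$ for the class of $f$. Let $K$ be the subfield of quotients $[A]/[B]$ with $A,B\in\cR_J$ and $[B]\ne0$.

I first check that $K$ satisfies the hypothesis of Lemma~\ref{lem:closed}. Take a polynomial as in that lemma. Replacing $T$ by $(-a_0/a_1)T$, we may assume $a_0=-a_1$. After multiplying by the square of a common denominator, we may also assume that $a_j=[f_j]$ with $f_j\in\cR_J$ for $j\ge1$. Replacing $f_j$ by $f_j^+$ does not change its class, so let $f_j\ge0$. By the intermediate value theorem, there is a function $\xi:Y_J\to[0,1]$ with
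\[
\sum_{j\ge1}f_j\xi^j=f_1 .
\]
Lemma~\ref{lem:gate} gives $f_1\xi\in\cR_J$. Hence $[\xi]=[f_1\xi]/[f_1]$ is a nonnegative root in $K$, and it is not zero because $a_0<0$. So $K$ is real closed.

Next, the graph of $g$ is described by sign conditions on finitely many real polynomials $Q_i(u,T)$. For every $u\in Y_J$, some $Q_i(u,\cdot)$ is a nonzero polynomial that vanishes at $g(u)$. Otherwise all the signs would be constant for $T$ near $g(u)$, and the graph would contain a vertical segment. One index $i$ works for all $u$ in a set belonging to $\cU$. The coefficients of $Q_i$, as a polynomial in $T$, lie in $\cR_J$, and their classes are not all zero. Thus $[g]$ is algebraic over $K$.

A real closed field has no proper ordered algebraic extension. So $[g]=[A]/[B]$ for some $A,B\in\cR_J$ with $[B]>0$. But then $\{B>0,\ A=gB\}\in\cU$, a contradiction.
\end{proof}

Calmness enters the construction only through the next lemma. Its proof extends each piece of a function by a cone that lies below the graph, as in McShane (1934).

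\begin{lemma}\label{lem:envelope}
Let $f:X\to[0,1]$ be semialgebraic, with $-f$ calm from above. There are nonnegative $A_1,B_1,\dots,A_m,B_m\in\cR$ such that
\begin{enumerate}
\item[(i)] $A_j\le fB_j$ on $X$ for every $j$;
\item[(ii)] at every $\theta\in X$, some $j$ has $B_j(\theta)>0$ and $A_j(\theta)=f(\theta)B_j(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C(\theta^0)$ be the least $C\ge0$ such that $f(\theta)\ge f(\theta^0)-C\|\theta-\theta^0\|$ for all $\theta$. This function is finite by assumption and semialgebraic by (S1).

Call $Z\subseteq X$ \emph{covered} if finitely many nonnegative pairs in $\cR$ satisfy (i) on $X$ and (ii) at every point of $Z$. A finite union of covered sets is covered. I show by induction on dimension that every semialgebraic $Z\subseteq X$ is covered, starting from the empty set.

By (S2), it suffices to treat $Z=\zeta(G)$, where $G\subseteq Y_J$ is semialgebraic, $\zeta:G\to X$ is a semialgebraic map with $\zeta(u)_J=u$, and all semialgebraic sets of dimension less than $|J|$ are known to be covered. Extend the functions $f\circ\zeta$, $C\circ\zeta$, and $\zeta_i$ for $i\notin J$ by zero to $Y_J$, and apply Lemma~\ref{lem:ratio} to each. Intersect the resulting semialgebraic covers and multiply the denominators. After splitting $G$ into finitely many pieces, we may assume that on $G$
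\[
f\circ\zeta=\frac{\Phi}{E},\qquad C\circ\zeta=\frac{\Gamma}{E},\qquad \zeta_i=\frac{\Psi_i}{E}\quad(i\notin J),\qquad E>0,
\]
with $\Phi,\Gamma,\Psi_i,E\in\cR_J$.

Now split $G$ by (S3). The image of the part of dimension less than $|J|$ is already covered. We may therefore assume $G=\{u\in Y_J:Q_1(u)>0,\dots,Q_l(u)>0\}$ for some polynomials $Q_1,\dots,Q_l$. The function $\Lambda=\min\{1,Q_1^+,\dots,Q_l^+\}$ belongs to $\cR_J$ and is positive exactly on $G$. Define nonnegative members of $\cR$ by
\[
B=\Lambda E^2,\qquad A=\Lambda\Bigl(E\Phi-\Gamma\sum_{i\notin J}|E\theta_i-\Psi_i|\Bigr)^+ .
\]
If $\theta_J\notin G$, both vanish. If $u=\theta_J\in G$, then $B(\theta)>0$ and
\[
\frac{A(\theta)}{B(\theta)}=\Bigl(f(\zeta(u))-C(\zeta(u))\,\|\theta-\zeta(u)\|\Bigr)^+\le f(\theta),
\]
with equality when $\theta=\zeta(u)$. So this pair covers $Z$.
\end{proof}

\subsection{The Cycle of Rejections}

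\begin{lemma}\label{lem:cycle}
Let $f$ be as in Lemma~\ref{lem:envelope}. Let $s$ be an active student, $h\ne s$ a helper, and $w,\kappa>0$. There is a network with a node $y$ owned by $s$ and a node $z$ owned by $h$ such that
\begin{enumerate}
\item[(a)] $r^*_y=f$, $L_y(r^*)\le c_y$, and $L_z(r^*)\le c_z$ at every $\theta$;
\item[(b)] $c_y=c_z=w$, student $s$ carries a route $(y;z)$ of weight $w$, and $h$ carries a route $(z;y)$ of weight less than $w$;
\item[(c)] the capacities of all other nodes and the maximal weights of all other routes add up to less than $\kappa$;
\item[(d)] every other node is owned by a helper, and every other route of a learner is an input.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the pairs from Lemma~\ref{lem:envelope}, multiplied by a common positive constant so that $\sum_{j=1}^mB_j\le1$. Add the pair $A_0=0$, $B_0=1-\sum_{j=1}^mB_j$. From now on, sums run over $j=0,\dots,m$. Thus $\sum_jB_j=1$ and $0\le A_j\le fB_j\le1$.

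Fix $\lambda\in(0,w)$. Create the nodes $y$ and $z$ of capacity $w$, and nodes $z_0,\dots,z_m$ of capacity $\lambda$ owned by $h$. Add the route $(y;z)$ of weight $w$ and the route $(z;y)$ of weight $w-\lambda$. Attach the following disjoint sources, each scaled by $\lambda$:
\begin{itemize}
\item for each $j$, a source for $B_j$ with outlet carried by $h$, prolonged through the stops $z,z_j$ and ending at $y$;
\item for each $j$, a source for $1-A_j$ with outlet carried by a helper other than $h$ and ending at $z_j$;
\item a source for $\sum_jA_j$ with outlet carried by $h$ and ending at $y$.
\end{itemize}
Properties (b) and (d) hold by construction, and (c) holds when $\lambda$ is small.

Keep the old nodes at $r^*$ and write $r_j=r_{z_j}$. The loads on the new nodes are
\begin{align*}
L_z&=wr_y+w(1-r_z),\\
L_{z_j}&=\lambda(1-A_j)+\lambda B_jr_z(1-r_j),\\
L_y&=w(1-r_y)+(w-\lambda)r_z+\lambda\sum_j\bigl(A_j+B_jr_zr_j\bigr).
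\end{align*}
Set $r_y=r_z=f$, and choose $r_j\in[0,1]$ with $fB_j(1-r_j)=A_j$. Then each of these loads equals the capacity of its node. So $r^*_y\le f$, and by comparison all the new nodes are within capacity at $r^*$.

At $r^*$, the constraint at $z$ gives $r_z^*\ge r_y^*$. The constraint at $z_j$ gives $A_j+B_jr^*_zr^*_j\ge B_jr^*_z$, and the left side is also at least $A_j$. The constraint at $y$ then gives
\[
wr_y^*\;\ge\;(w-\lambda)r_z^*+\lambda\sum_j\max\{A_j,\,B_jr_z^*\}\;\ge\;wr_z^*\;\ge\;wr_y^* .
\]
Equality holds throughout. Hence $r_z^*=r_y^*$, and $A_j\le B_jr_y^*$ for every $j$. By Lemma~\ref{lem:envelope}(ii), $f\le r_y^*$. This proves (a).
\end{proof}

\subsection{Proof of Proposition \ref{prop:welfare}}

\paragraph{The network.} For $\eta\in(0,1/4)$, put $w=1-3\eta$ and
\[
f_k(\theta)=\frac{w+\eta(9+\theta_k)/4-F_k(\theta)}{w(1-\eta)} .
\]
As $\eta\to0$, $f_k$ converges uniformly to $1-F_k$, which takes values in $[\varepsilon,1-\varepsilon]$. Fix $\eta$ so that every $f_k$ takes values in $[0,1]$. Each $f_k$ is semialgebraic, and $-f_k$ is calm from above.

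Let $H=\{h_1,\dots,h_{d+1}\}$. For each $k\le d$, apply Lemma~\ref{lem:cycle} to $f_k$, with $s=s_k$, $h=h_k$, and $\kappa=\eta/d$. Call its two distinguished nodes $y^k$ and $z^k$, and take the disjoint union of the $d$ networks.

The parameters $\gamma$ of the inputs of $s_k$ add up to less than $\eta$. Give her one more input, of weight $\gamma\theta_k$, so that they add up to exactly $\eta$. Let it end at a new node of capacity $2\gamma$ owned by a helper. All capacities are now less than $1$, and the routes of each helper have total weight less than $w+\eta<1$.

\paragraph{Preferences.} I now give a market that implements this network. The state has one independent component for each student, and her utility depends only on that component. Being unmatched gives utility $0$. For a filler or a helper, the component specifies her ranking, drawn with the probabilities that implementation requires. She is fully informed, and her utilities are numbers in $(0,1]$ that represent the ranking.

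The values of the component of learner $s_k$ are partitioned into blocks, and her baseline signal reveals the block. There are three kinds of blocks.
\begin{enumerate}
\item One block has probability $w$ and consists of a single value. Programs $y^k$, $z^k$, and $o$ give utilities $1$, $\eta$, and $\eta/2$. The others give distinct utilities in $(0,\eta/2)$. This block produces the route $(y^k;z^k)$.

\item Each input, with parameter $\gamma$ and end $v$, has a block of probability $2\gamma$ with two equally likely values. Let $(p,q)=(v,o)$ if its weight is $\gamma(2-\theta_k)$, and $(p,q)=(o,v)$ if its weight is $\gamma\theta_k$. The utilities of $(p,q)$ are $(1,\frac14)$ at the first value and $(\frac14,\frac12)$ at the second. The other programs give distinct utilities in $(0,\frac14)$, the same at both values.

If she knows only the block, her expected utilities are $(\frac58,\frac38)$, so she prefers $p$. This block therefore produces a ranking that begins $q,p$ with probability $\gamma\theta_k$, and one that begins $p,q$ with probability $\gamma(2-\theta_k)$, as the input requires.

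\item One block has the remaining probability, which is $1-w-2\eta=\eta$, and consists of a single value. Program $o$ gives utility $1$, and the others give distinct utilities in $(0,1)$.
\end{enumerate}

There are no ties under any posterior that arises. Every student has an event of positive probability on which she knows her utilities and ranks $o$ first. A generic choice of the other programs' utilities on that event rules out ties under the prior as well.

\paragraph{Welfare.} By Lemmas~\ref{lem:implement} and~\ref{lem:cycle}, program $y^k$ rejects $s_k$ with probability $f_k$. The cutoffs of $z^k$ and of the ends of her inputs are at least $t-1$. She owns none of these nodes, so she has sure offers from them, and from $o$. Adding over the three kinds of blocks gives
\begin{align*}
W_k&=w\bigl(1-f_k+\eta f_k\bigr)+2\eta\Bigl(\tfrac58(1-\theta_k)+\tfrac34\theta_k\Bigr)+\eta\\
&=w-w(1-\eta)f_k+\frac{\eta(9+\theta_k)}{4}\;=\;F_k .
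\end{align*}
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:cutoff}}

Let $H=\{h_1,h_2\}$. For each $j$, apply Lemma~\ref{lem:cycle} to $f=1-G_j$, with $s=h_2$, $h=h_1$, and $w=\kappa=1$. Call its node $y$ the program $p_j$. Take the disjoint union of these networks, and scale it so that all capacities and maximal weights add up to less than $1/2$.

Every node is owned by a helper, and every route of a learner is an input. Implement the network with the preferences of the previous proof, omitting the blocks of the first kind and giving the block of the third kind all the remaining probability. Choose a master order in which $h_1$ and $h_2$ come last. Every priority is then either the master order or the master order with these two students exchanged. By Lemmas~\ref{lem:implement} and~\ref{lem:cycle},
\[
b^*_{p_j}=t-(1-G_j)=t-1+G_j
\]
for every $j$. \qed

\end{document}
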